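# Primal-dual meets reverse-delete: Degree-bounded MST's with additive error one and no LP solver

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a direct algorithm for the degree-bounded minimum-cost spanning tree problem. The input is a graph with $n$ nodes, $m$ edges, nonnegative edge costs and a degree bound $B_v$ for each node $v$. If some spanning tree obeys all bounds, the algorithm returns a tree that costs no more than the cheapest such tree and in which every node $v$ has degree at most $B_v+1$.

This guarantee is due to Singh and Lau, whose algorithm needs basic solutions of linear programs. Known algorithms that avoid linear programming lose a factor in the cost and more than an additive constant in the degrees. Our algorithm loses neither. It repeatedly runs a version of Kruskal's algorithm with node prices, updates Lagrangean node-multipliers by an explicit rule, and uses the outcome to delete or fix edges. It calls no LP solver, computes no basic solution and solves no linear system. It is strongly polynomial and takes $\tilde O(mn^5)$ time, or $\tilde O(n^6)$ expected time with randomization.

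**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** bicriteria approximation, degree-bounded spanning trees, Lagrangean relaxation, strongly polynomial algorithms

## 1. INTRODUCTION

### 1.1 Formulation

We study the *degree-bounded minimum-cost spanning tree problem* with nonuniform bounds (nBMST). An instance consists of a connected simple graph $G=(V,E)$ with $n\ge3$ nodes and $m$ edges, rational costs $c_e\ge0$, and positive integers $\{B_v\}_{v\in V}$. We seek a cheapest spanning tree in which each node $v$ has degree at most $B_v$, and we write $\mathtt{opt}$ for its cost.

Let $\mathtt{SP}_G$ be the convex hull of the incidence vectors of spanning trees, and let $\delta(v)$ be the set of edges at $v$. The standard lower bound on $\mathtt{opt}$ is

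$$\mathtt{lp}=\min\Big\{\sum_{e\in E}c_ex_e\;:\;x\in\mathtt{SP}_G,\ \ x(\delta(v))\le B_v\ \ \forall v\in V\Big\}.\tag{LP}$$

The Hamiltonian path problem is a special case of nBMST. Hence no polynomial-time algorithm can always meet the degree bounds exactly, unless P = NP.

### 1.2 Previous work and our result

When there are no costs, the local search algorithm of Fürer and Raghavachari [10] exceeds each bound by at most one. Faster algorithms with this error have been found recently [3, 4].

With costs, Ravi et al. [18] obtained logarithmic factors in both criteria. Könemann and Ravi [14] reduced the cost factor to a constant and the degree to $O(B+\log n)$ for a uniform bound $B$, starting from the solution of a linear program. They then removed both the uniformity assumption and the linear program. Their second algorithm alternates Kruskal's algorithm with updates of node-multipliers, and they call it *direct*.

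**THEOREM 1 (see [15]).** *For every constant $\omega>1$, there is a direct algorithm that, given a feasible instance of nBMST, finds in $O(n^6\log n)$ time a spanning tree $T$ with $c(T)\le\omega\cdot\mathtt{opt}$ and $\deg_T(v)=O(B_v+\log n)$ for all $v$.*

For uniform bounds, Chaudhuri et al. improved this trade-off with augmenting-path and push-relabel methods [5, 6], though not to a constant additive error. Goemans [11] reached cost $\mathtt{opt}$ with additive error two. Singh and Lau then brought the error down to one.

**THEOREM 2 (see [19]).** *If (LP) is feasible, then a spanning tree $T$ with $c(T)\le\mathtt{lp}$ and $\deg_T(v)\le B_v+1$ for all $v$ can be found in polynomial time.*

The algorithms of [11] and [19] both need basic solutions of linear programs. Chekuri, Quanrud and Torres [7] single out this requirement as an obstacle. They avoid it by using multiplicative weights and randomized rounding. Their algorithm runs in near-linear time for fixed $\epsilon>0$, but its cost is $(1+\epsilon)\mathtt{opt}$ and its degree bound is $\min\{O(\log n/\log\log n)B_v,\ (1+\epsilon)B_v+O(\epsilon^{-2}\log n)\}$. We know of no earlier direct algorithm for general costs with a constant additive error.

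We show that a direct algorithm can attain the full guarantee of Theorem 2.

**THEOREM 3.** *There is a deterministic, strongly polynomial, direct algorithm that, given an instance of nBMST for which (LP) is feasible, computes a spanning tree $T$ such that*

1. *$\deg_T(v)\le B_v+1$ for all $v\in V$, and*
2. *$c(T)\le\mathtt{lp}\le\mathtt{opt}$.*

*It performs $O(mn^5\log^6n)$ arithmetic operations. A randomized version always meets the same two guarantees and performs $O(n^6\log^6n)$ operations in expectation.*

Here *direct* means that the only optimization routine is Kruskal's algorithm, run with node prices that rise as the tree grows. The algorithm uses no LP solver, basic solution or linear system. Its multiplier loop is a first-order method, which approximates a relaxation only to inverse-polynomial accuracy. Basic solutions occur in the analysis alone.

Theorem 3 improves both guarantees of Theorem 1. It does not improve the running time: the randomized bound is larger by a polylogarithmic factor, and the deterministic bound by a further factor of $m/n$. The advance over Theorem 2 is that the algorithm is direct.

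Our method is to test, with a small error, whether an edge can be deleted or fixed without losing all good fractional trees. There are two difficulties. First, the errors accumulate, and Theorem 2 applied to slightly violated bounds only gives $B_v+2$. We use the structure of spanning trees to show that a total violation below one never blocks progress (Claim 2). Second, the tests must make no error in the cost, and their length must not depend on the costs (Claim 1).

Several ingredients come from earlier work. The sparsity of basic solutions is from [11, 19]. The rule for ignoring a degree bound and the first count in Section 3.5 follow [19] and [2]. Node-multipliers for spanning trees go back to Held and Karp [12]. Our update is a Frank–Wolfe iteration [9] on a penalty smoothed as in [16]. Searching over a Lagrangean parameter and combining two solutions is familiar from [13, 17]. The greedy treatment of a quadratic term resembles [1].

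Section 2 collects facts on spanning trees and analyzes Kruskal's algorithm with node prices. Section 3 describes the algorithm and then proves its performance guarantee and running time.

## 2. KRUSKAL'S ALGORITHM WITH NODE PRICES

Our algorithm works with partial solutions, in which some edges have been fixed and others deleted. We first describe their polyhedra and then give a greedy procedure that completes them.

### 2.1 The spanning tree polyhedron

Let $F$ and $H$ be disjoint sets of *fixed* and *free* edges. Define

$$b_v=B_v-\deg_F(v),\qquad W=\{v\in V:\deg_H(v)\ge b_v+2\}.$$

A node outside $W$ has degree at most $B_v+1$ in $F\cup H$, so its bound needs no further attention. We call $\sigma=(F,H)$ a *state* if $F$ is a forest, $(V,F\cup H)$ is connected, and $b_v\ge0$ for all $v\in W$.

Fix a state, and let $p$ be the number of components of $(V,F)$. A *completion* is a set $T\subseteq H$ such that $F\cup T$ is a spanning tree. Let $P_\sigma\subseteq\mathbb R^H$ be the convex hull of the completions, which we identify with their incidence vectors. For $x\in\mathbb R^H$, put

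$$d_x(v)=x(\delta(v)\cap H),\qquad \mathrm{cost}(x)=c(F)+\sum_{e\in H}c_ex_e .$$

Let $r$ be the rank function of the graphic matroid on $H$ obtained by contracting $F$. By a theorem of Edmonds [8],

$$P_\sigma=\{x\ge0:\ x(H)=p-1,\ \ x(A)\le r(A)\ \ \forall A\subseteq H\}.$$

The next two lemmas are standard. We include proofs because we need the case of equality.

**LEMMA 1.** *Let $x\in P_\sigma$ have support $S$, and let $X$ be the smallest face of $P_\sigma$ containing $x$. Then $\dim X\ge|S|-(p-1)$. If equality holds, then $S$ has a partition $J_1,\dots,J_{p-1}$ such that*

$$X=\{y\ge0:\ \mathrm{supp}(y)\subseteq S,\ \ y(J_i)=1\text{ for all }i\}.$$

PROOF. Deleting the edges outside $S$ amounts to passing to a face, so we may assume $S=H$. Call $A$ *tight* if $x(A)=r(A)$. By submodularity, unions and intersections of tight sets are tight. Take a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_k=H$ of tight sets, and let $J_i=A_i\setminus A_{i-1}$.

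If $A$ is tight, then so is $A_{i-1}\cup(A\cap A_i)$, which therefore equals $A_{i-1}$ or $A_i$. Thus every tight set is a union of sets $J_i$. It follows that the affine hull of $X$ is defined by the $k$ equations $y(J_i)=x(J_i)$, and $\dim X=|H|-k$. The numbers $x(J_i)$ are positive integers with sum $p-1$, so $k\le p-1$.

Suppose $k=p-1$, so that $x(J_i)=1$ for all $i$. Every $e\in J_i$ satisfies

$$r(A_{i-1}\cup\{e\})\ge x(A_{i-1})+x_e>r(A_{i-1}).$$

Hence any choice of one edge from each $J_i$ is independent, and so is a completion. The product of simplices in the statement therefore lies in $P_\sigma$, and it equals $X$. □

For $x\in P_\sigma$, let $\hat x$ be a minimum-cost vertex of the polytope

$$\{y\in P_\sigma:\ d_y(v)=d_x(v)\ \ \forall v\in W\}.$$

In particular, $\mathrm{cost}(\hat x)\le\mathrm{cost}(x)$. The algorithm never computes $\hat x$.

**LEMMA 2.** *Let $X$ be the smallest face of $P_\sigma$ containing $\hat x$. The map $z\mapsto(d_z(v))_{v\in W}$ is injective on the linear space parallel to $X$. Consequently $\dim X\le|W|$ and $|\mathrm{supp}(\hat x)|<2n$.*

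PROOF. The point $\hat x$ lies in the relative interior of $X$. If some $z\ne0$ parallel to $X$ had $d_z(v)=0$ for all $v\in W$, we could move $\hat x$ slightly along both $z$ and $-z$. Then $\hat x$ would not be a vertex. Lemma 1 now gives $|\mathrm{supp}(\hat x)|\le p-1+|W|<2n$. □

### 2.2 Rising prices

Suppose that each node $v$ has a nondecreasing *price function* $\pi_v:\{0,1,2,\dots\}\to\mathbb R_{\ge0}$, and let $s>0$. The procedure $\mathtt{Kruskal}(s)$ starts with $T=\emptyset$. Among the edges $uv\in H$ that join two components of $(V,F\cup T)$, it picks one that minimizes the *key*

$$c_{uv}+s\cdot\big(\pi_u(\deg_T(u))+\pi_v(\deg_T(v))\big)$$

and adds it to $T$. Ties are broken by a fixed order of the edges. This step is repeated until $T$ is a completion. With zero prices, this is the usual algorithm of Kruskal.

**LEMMA 3.** *Let $T$ be the output of $\mathtt{Kruskal}(s)$ and let $D_v=\deg_T(v)$. For all $x\in P_\sigma$,*

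$$\mathrm{cost}(T)+s\sum_{v\in V}\sum_{j=0}^{D_v-1}\pi_v(j)\ \le\ \mathrm{cost}(x)+s\sum_{v\in V}\pi_v(D_v)\,d_x(v).$$

PROOF. The right-hand side is affine in $x$, so we may assume that $x$ is a completion $T^*$. Let $e_1,\dots,e_{p-1}$ be the edges of $T$ in the order in which they were chosen. The span of $\{e_1,\dots,e_{i-1}\}$ contains at most $i-1$ edges of $T^*$. Working backwards from $i=p-1$, we can therefore number the edges of $T^*$ as $f_1,\dots,f_{p-1}$ so that $f_i$ lies outside this span.

Thus $f_i$ is eligible in step $i$. The key of $e_i$ in that step is at most the key of $f_i$ in that step, which is at most the key of $f_i$ under the final prices. Summing over $i$ and adding $c(F)$ proves the lemma. □

## 3. MINIMUM-COST DEGREE-BOUNDED SPANNING TREES

The algorithm passes through a sequence of states. Each of them has a fractional completion that is cheap and nearly obeys the degree bounds. We begin by making "nearly" precise. Set

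$$q=30\,n\lceil\log_2n\rceil,\qquad N=100\,nq^2\lceil\log_2q\rceil .$$

For an integer $j\ge0$, let $\langle j\rangle$ be the smallest of the numbers $1,2,4,\dots$ that exceeds $j$. Then

$$j+1\le\langle j\rangle\le2j+1.\tag{1}$$

For $a\ge0$ and real $z$, define

$$\varphi(a,z)=\max_{0\le\lambda\le1}\big(\lambda z+a\lambda(1-\lambda)\big).\tag{2}$$

This function is convex in $z$ and nondecreasing in $a$, and $\varphi(ta,tz)=t\varphi(a,z)$ for $t\ge0$. It vanishes when $z\le-a$. Writing $z^+=\max\{z,0\}$, we have

$$z^+\le\varphi(a,z)\le z^++a/4.\tag{3}$$

For $a>0$, the maximum in (2) is attained at

$$\lambda(a,z)=\min\Big\{1,\ \max\Big\{0,\ \frac12+\frac z{2a}\Big\}\Big\}.$$

This is the derivative of $\varphi$ with respect to $z$, and it is $1/(2a)$-Lipschitz in $z$. Therefore

$$\varphi(a,z+D)\le\varphi(a,z)+\lambda(a,z)D+\frac{D^2}{4a}.\tag{4}$$

Given a state $\sigma$, put $a_v=\langle b_v\rangle/q$ for $v\in W$. The *excess* and the *potential* of $x\in P_\sigma$ are

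$$\mathrm{exc}(x)=\sum_{v\in W}(d_x(v)-b_v)^+,\qquad \Phi_\sigma(x)=\sum_{v\in W}\varphi\big(a_v,\ d_x(v)-b_v\big).$$

By (3), $\mathrm{exc}(x)\le\Phi_\sigma(x)$.

The *candidates* for the state that follows $(F,H)$ depend on the size of $H$.

- If $|H|\ge4n$, the state is *dense*. We split $H$ into groups $H_1,\dots,H_{4n}$ whose sizes differ by at most one. The candidates are the pairs $(F,H\setminus H_i)$.
- If $|H|<4n$, the state is *sparse*. The candidates are the pairs $(F,H\setminus\{e\})$ and $(F\cup\{e\},H\setminus\{e\})$ for $e\in H$.

Algorithm 1 chooses among the candidates with a subroutine $\mathtt{Test}(\sigma,\tau)$. This subroutine estimates the least cost of a point of $P_\sigma$ whose potential is at most $\tau$. It returns $\infty$ if $\sigma$ is not a state.

---

**Algorithm 1.** The algorithm for nBMST.

1. Set $\sigma\leftarrow(\emptyset,E)$, $\ C\leftarrow\mathtt{Test}(\sigma,2n/q)$ and $\tau\leftarrow(2n+1)/q$.
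2. If $C=\infty$, report that (LP) is infeasible and stop.
3. While the current state has $W\ne\emptyset$, perform the following *round*:
   - Try the candidates $\sigma'$ one at a time until $\mathtt{Test}(\sigma',\tau+1/q)\le C$.
   - Set $\sigma\leftarrow\sigma'$ and $\tau\leftarrow\tau+2/q$.
4. Return $F\cup T$, where $T$ is a cheapest completion of $\sigma=(F,H)$.

---

The randomized version tries the candidates in a uniformly random order.

### 3.1 Updating the multipliers

The subroutine $\mathtt{Test}$ has $N$ iterations, each of which produces a weighted pair of completions. For $v\in W$, a counter $L_v$ records the total amount by which these have exceeded $b_v$. The multiplier of $v$ is read off this counter.

---

**Algorithm 2.** $\mathtt{Test}(\sigma,\tau)$ for a state $\sigma$.

1. Set $\Gamma\leftarrow0$ and $L_v\leftarrow0$ for all $v\in W$.
2. For $t=1,\dots,N$:
   - For $v\in W$, set $\lambda_v\leftarrow\lambda(ta_v,\ L_v-b_v)$ and $\pi_v(j)\leftarrow\lambda_v+\langle j\rangle/(ta_v)$. All other prices are zero.
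   - Choose completions $T,T'$ and a weight $\alpha\in\{0,\frac1N,\dots,1\}$ as in Section 3.2. If the choice fails, return $\infty$.
   - For $v\in W$, set $L_v\leftarrow L_v+\alpha\deg_T(v)+(1-\alpha)\deg_{T'}(v)-b_v$.
   - Set $\Gamma\leftarrow\Gamma+\alpha\,\mathrm{cost}(T)+(1-\alpha)\,\mathrm{cost}(T')$.
3. Return $\Gamma/N$.

---

### 3.2 Choosing the two trees

Fix an iteration $t$, and let $T_s$ be the output of $\mathtt{Kruskal}(s)$. Define the *penalty* $Q(T)$ of a completion and the *allowance* $U$ by

$$Q(T)=\sum_{v\in W}\Big(\lambda_v\deg_T(v)+\frac{\deg_T(v)^2}{4ta_v}\Big),$$

$$U=\tau+\sum_{v\in W}\big(\lambda_vb_v-a_v\lambda_v(1-\lambda_v)\big)+\frac{10nq}{t}.$$

We look for a value of $s$ at which the penalty of $T_s$ crosses the allowance. To make the length of this search independent of the costs, we use the sets

$$\mathcal D=\{1\}\cup\{|c_e-c_f|:\ e,f\in E,\ c_e\ne c_f\},\qquad \mathcal S=\Big\{\frac{\Delta}{2N},\ 2\Delta N^3\ :\ \Delta\in\mathcal D\Big\}.$$

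The set $\mathcal S$ is sorted once, before Algorithm 1 starts. Let $s_{\min}$ and $s_{\max}$ be its smallest and largest elements. We apply the first of the following cases whose condition holds.

*Case 1: $Q(T_{s_{\min}})\le U$.* Take $T=T'=T_{s_{\min}}$ and $\alpha=0$.

*Case 2: $Q(T_{s_{\max}})>U$.* The choice fails.

*Case 3: otherwise.* Use binary search to find consecutive elements $s<s'$ of $\mathcal S$ with

$$Q(T_s)>U\ge Q(T_{s'}).\tag{5}$$

Then halve the interval $[s,s']$ repeatedly, preserving (5), until $s'\le(1+1/N)s$. Neither search requires $Q(T_s)$ to be monotone in $s$. Take $T=T_s$ and $T'=T_{s'}$, and put

$$g=Q(T)-U>0,\qquad h=U-Q(T')\ge0.$$

Let $\alpha$ be the smallest element of $\{0,\frac1N,\dots,1\}$ such that

$$\alpha g\ge(1-\alpha)(1+1/N)\,h.\tag{6}$$

**LEMMA 4.** *The completion $T_s$ is constant on $0<s\le s_{\min}$ and constant on $s\ge s_{\max}$. The choice above uses $O(\log n)$ calls to $\mathtt{Kruskal}$.*

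PROOF. Each $L_v$ is a multiple of $1/N$. For $v\in W$ we have $b_v<n$, so $\langle b_v\rangle$ divides $\langle n\rangle$. Hence all prices are multiples of $1/(2tN\langle n\rangle)$, a number that is at least $N^{-3}$. The prices that occur in a run are at most $1+2nq\le N/2$.

A comparison of two keys asks for the sign of $(c_e-c_f)+s\gamma$, where $\gamma=0$ or $N^{-3}\le|\gamma|\le N$. For $s>0$, this sign can change only at a point of an interval $[\Delta/N,\Delta N^3]$ with $\Delta\in\mathcal D$. If $[s,s']$ meets none of these intervals, the runs for $s$ and $s'$ are identical. This proves the first statement.

The binary search takes $O(\log m)$ calls. It ends with $T_s\ne T_{s'}$, so $[s,s']$ meets some interval $[\Delta/N,\Delta N^3]$. Since $s$ and $s'$ are consecutive in $\mathcal S$, we get $\Delta/(2N)\le s<s'\le2\Delta N^3$. Thus $s'\le4N^4s$, and $\lceil\log_2(4N^5)\rceil=O(\log n)$ halvings suffice. □

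### 3.3 Analysis: Performance guarantee

The analysis rests on two claims, which we prove in the next two subsections. The first says that $\mathtt{Test}$ errs only in the potential.

**CLAIM 1.** *Let $\sigma$ be a state and let $0\le\tau\le1$.*

*(a) If $\mathtt{Test}(\sigma,\tau)$ is finite, then it is the cost of a point $x\in P_\sigma$ with $\Phi_\sigma(x)\le\tau+1/q$.*

*(b) If $x^*\in P_\sigma$ and $\Phi_\sigma(x^*)\le\tau$, then $\mathtt{Test}(\sigma,\tau)\le\mathrm{cost}(x^*)$.*

The second says that such errors do not block progress. Call a candidate $\sigma'$ *good for* $x\in P_\sigma$ if it is a state and some $y\in P_{\sigma'}$ satisfies

$$\mathrm{cost}(y)\le\mathrm{cost}(x),\qquad\Phi_{\sigma'}(y)\le\Phi_\sigma(x)+1/q.$$

**CLAIM 2.** *Let $\sigma$ be a state with $W\ne\emptyset$, and let $x\in P_\sigma$ have $\Phi_\sigma(x)<1$. Then some candidate is good for $x$. If $\sigma$ is dense, then more than $2n$ of its $4n$ candidates are good for $x$.*

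We now derive the two guarantees of Theorem 3.

*The number of rounds.* A dense round removes at least $\lfloor|H|/(4n)\rfloor\ge|H|/(8n)$ free edges. If a $k$-th dense round begins, then $4n\le m(1-\frac1{8n})^{k-1}$. Since $m\le n^2/2$, this gives $k\le8n\ln n$. A sparse round removes one free edge, so fewer than $4n$ sparse rounds begin. Every value of $\tau$, and every threshold passed to $\mathtt{Test}$, is therefore at most

$$\frac{2n+1+2(8n\ln n+4n)}{q}<1.\tag{7}$$

*The first test.* Let $x^\circ$ be an optimal solution of (LP), and let $\sigma=(\emptyset,E)$. By (3), a node $v\in W$ contributes at most $a_v/4$ to $\Phi_\sigma(x^\circ)$. It contributes nothing unless $d_{x^\circ}(v)>b_v-a_v$. In that case $a_v\le1$ and (1) give $\langle b_v\rangle\le2d_{x^\circ}(v)+3$. The degrees sum to less than $2n$, so

$$\Phi_\sigma(x^\circ)\le\frac{7n}{4q}\le\frac{2n}q.$$

Claim 1(b) shows that $C\le\mathtt{lp}$.

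*The invariant.* We show that the following holds whenever the loop condition is evaluated:

$$\text{some }x\in P_\sigma\text{ has }\ \mathrm{cost}(x)\le C\ \text{ and }\ \Phi_\sigma(x)\le\tau.\tag{Inv}$$

It holds initially by Claim 1(a). Suppose that it holds at the start of a round. By (7) and Claim 2, some candidate is good for $x$. By Claim 1(b), every good candidate passes its test, so the round ends. The accepted candidate need not be one of the good ones. However, Claim 1(a) shows that any candidate that passes satisfies (Inv) with $\tau+2/q$ in place of $\tau$.

*Termination.* At the end $W=\emptyset$, so every node $v$ has degree at most $B_v+1$ in $F\cup H$, and hence in the output. The point $x$ in (Inv) is a convex combination of completions. A cheapest completion therefore costs at most $C\le\mathtt{lp}$.

### 3.4 Proof of Claim 1

*Part (a).* Suppose that no iteration fails. We first show that in iteration $t$,

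$$\alpha Q(T)+(1-\alpha)Q(T')\le U+\frac{nq}t.\tag{8}$$

If $\alpha=0$, this follows from $Q(T')\le U$. Otherwise we are in Case 3, and $\alpha-1/N$ violates (6). Hence

$$\Big(\alpha-\frac1N\Big)g<\Big(1-\alpha+\frac1N\Big)\Big(1+\frac1N\Big)h\le\Big(1-\alpha+\frac2N\Big)h.$$

Since $g+h=Q(T)-Q(T')\le Q(T)$, we obtain

$$\alpha Q(T)+(1-\alpha)Q(T')-U=\alpha g-(1-\alpha)h\le\frac{g+2h}N\le\frac{2Q(T)}N.$$

From $a_v\ge1/q$ and $\sum_v\deg_T(v)^2\le2n^2$ we get $Q(T)\le2n+n^2q/(2t)$. As $t\le N$,

$$\frac{2Q(T)}N\le\frac{4n+n^2q/N}{t}\le\frac{nq}t.$$

This proves (8).

Let $\Psi_t$ be the value of $\sum_{v\in W}\varphi(ta_v,L_v)$ after iteration $t$, with $\Psi_0=0$. In the next two displays, $L_v$ denotes the counter at the start of iteration $t$. The choice of $\lambda_v$ and definition (2) give

$$\begin{aligned}\varphi(ta_v,L_v-b_v)&=\lambda_v(L_v-b_v)+ta_v\lambda_v(1-\lambda_v)\\&\le\varphi\big((t-1)a_v,L_v\big)-\big(\lambda_vb_v-a_v\lambda_v(1-\lambda_v)\big).\end{aligned}\tag{9}$$

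Now use convexity in $z$, and apply (4) with $D=\deg_T(v)$ and with $D=\deg_{T'}(v)$. This yields

$$\begin{aligned}\Psi_t&\le\sum_{v\in W}\varphi(ta_v,L_v-b_v)+\alpha Q(T)+(1-\alpha)Q(T')\\&\le\Psi_{t-1}+\tau+\frac{11nq}t,\end{aligned}$$

where the second line follows from (8), (9) and the definition of $U$.

Let $x\in P_\sigma$ be the average, over the $N$ iterations, of the points $\alpha T+(1-\alpha)T'$. The returned value is $\mathrm{cost}(x)$. The final counters are $L_v=N(d_x(v)-b_v)$, so $\Psi_N=N\Phi_\sigma(x)$. Since $N\le q^5$, we have $1+\ln N\le6\lceil\log_2q\rceil$. Therefore

$$\Phi_\sigma(x)\le\tau+\frac{11nq(1+\ln N)}N\le\tau+\frac1q.$$

*Part (b).* Fix an iteration $t$ and a value $s>0$. Write $D_v=\deg_{T_s}(v)$ and $d_v=d_{x^*}(v)$. For $v\in W$, inequality (1) gives

$$\sum_{j=0}^{D_v-1}\pi_v(j)\ge\lambda_vD_v+\frac{D_v^2}{2ta_v}.$$

Using (1) again, together with $2D_vd_v\le D_v^2/4+4d_v^2$, we get

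$$\pi_v(D_v)\,d_v\le\lambda_vd_v+\frac{(2D_v+1)d_v}{ta_v}\le\lambda_vd_v+\frac{D_v^2}{4ta_v}+\frac{4d_v^2+d_v}{ta_v}.$$

Substituting both bounds into Lemma 3 gives

$$\mathrm{cost}(T_s)+sQ(T_s)\le\mathrm{cost}(x^*)+s\sum_{v\in W}\Big(\lambda_vd_v+\frac{4d_v^2+d_v}{ta_v}\Big).\tag{10}$$

We bound the two parts of the last sum separately. Since $\mathrm{exc}(x^*)\le\tau\le1$, we have $d_v\le b_v+1\le\langle b_v\rangle$. Hence $(4d_v^2+d_v)/(ta_v)\le5qd_v/t$, and these terms sum to at most $10nq/t$. Moreover, (2) gives

$$\sum_{v\in W}\big(\lambda_v(d_v-b_v)+a_v\lambda_v(1-\lambda_v)\big)\le\Phi_\sigma(x^*)\le\tau.$$

The sum in (10) is thus at most $U$, and so

$$\mathrm{cost}(T_s)-\mathrm{cost}(x^*)\le s\,\big(U-Q(T_s)\big)\qquad\text{for all }s>0.\tag{11}$$

Let $s\to\infty$ in (11). By Lemma 4, we get $Q(T_{s_{\max}})\le U$, so Case 2 does not occur. Letting $s\to0$ gives $\mathrm{cost}(T_{s_{\min}})\le\mathrm{cost}(x^*)$, which covers Case 1. In Case 3, inequalities (11) and (6) and the bound $s'\le(1+1/N)s$ give

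$$\alpha\,\mathrm{cost}(T)+(1-\alpha)\,\mathrm{cost}(T')-\mathrm{cost}(x^*)\le-\alpha sg+(1-\alpha)s'h\le0.$$

Thus no iteration fails, and each one adds at most $\mathrm{cost}(x^*)$ to $\Gamma$. □

### 3.5 Proof of Claim 2

Say that $y\in P_\sigma$ *agrees* with a candidate $\sigma'$ if $y$ is zero on every edge that $\sigma'$ deletes and one on the edge that $\sigma'$ fixes, if there is one.

Suppose that $y$ agrees with $\sigma'$ and that $\mathrm{exc}(y)<1$. Write $y$ as a convex combination of completions with positive coefficients. Each of these completions agrees with $\sigma'$. Hence the fixed edges of $\sigma'$ form a forest, and its fixed and free edges together form a connected graph. If $\sigma'$ fixes an edge at a node $v\in W$, then $1\le d_y(v)<b_v+1$, so $b_v\ge1$ and the new value of $b_v$ is nonnegative. It follows that $\sigma'$ is a state.

The restriction of $y$ to the remaining free edges lies in $P_{\sigma'}$ and has the same cost. Its potential is no larger, because $W$ can only shrink, the differences $d_y(v)-b_v$ are unchanged, and no $a_v$ increases. To show that a candidate is good, it therefore suffices to find $y\in P_\sigma$ that agrees with it and satisfies

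$$\mathrm{cost}(y)\le\mathrm{cost}(x),\qquad\mathrm{exc}(y)<1,\qquad\Phi_\sigma(y)\le\Phi_\sigma(x)+1/q.\tag{12}$$

The point $\hat x$ of Lemma 2 has the same excess and potential as $x$, so it satisfies (12). If $\sigma$ is dense, the support of $\hat x$ meets fewer than $2n$ groups, and the claim follows. If $\sigma$ is sparse and $\hat x$ has a coordinate in $\{0,1\}$, we are also done.

Assume from now on that $\sigma$ is sparse and $0<\hat x_e<1$ for all $e\in H$. We will construct a point $y$ that satisfies (12) and has a zero coordinate. Let $X$ be the smallest face of $P_\sigma$ containing $\hat x$.

**Step 1: $X$ is a product of simplices.** We have $d_{\hat x}(v)\le\deg_H(v)$ for every node, and $\deg_H(v)\ge b_v+2$ for $v\in W$. Hence

$$2\big(|H|-(p-1)\big)=\sum_{v\in V}\big(\deg_H(v)-d_{\hat x}(v)\big)\ge2|W|-\mathrm{exc}(\hat x)>2|W|-1.$$

Thus $|H|-(p-1)\ge|W|$. Lemmas 1 and 2 give $|H|-(p-1)\le\dim X\le|W|$. Consequently

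$$|H|-(p-1)=\dim X=|W|,\tag{13}$$

and $X=\{y\ge0:\ y(J_i)=1\text{ for all }i\}$ for a partition $J_1,\dots,J_{p-1}$ of $H$. The relative interior of $X$ consists of the points of $X$ whose coordinates are all positive.

**Step 2: two components have room for only one edge.** For a component $K$ of $(V,F)$, define

$$\beta(K)=\sum_{v\in K\cap W}b_v+\sum_{v\in K\setminus W}\deg_H(v).$$

Since $W\ne\emptyset$, the set $H$ is nonempty, and so $p-1=\hat x(H)>0$. Every completion thus contains an edge leaving $K$, and

$$\sum_{v\in K}d_y(v)\ge1\qquad\text{for all }y\in P_\sigma.\tag{14}$$

For $y=\hat x$, the left-hand side is at most $\beta(K)+\mathrm{exc}(\hat x)<\beta(K)+1$. As $\beta(K)$ is an integer, $\beta(K)\ge1$. On the other hand, (13) gives

$$\sum_K\beta(K)\le2|H|-2|W|=2p-2.$$

There are $p$ components, so at least two of them have $\beta(K)=1$.

**Step 3: each such component contains an overloaded node.** Let $\beta(K)=1$. We show that $K$ contains a node $u\in W$ with $b_u\le1$ such that

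$$d_y(u)>b_u\quad\text{for every }y\text{ in the relative interior of }X.\tag{15}$$

If some $u\in K\cap W$ has $b_u=0$, then (15) holds because $u$ meets a free edge. Suppose that there is no such node.

If $K\cap W$ were empty, exactly one free edge $e$ would meet $K$. Then (14) would force $\hat x_e=1$, contrary to our assumption. Hence $K\cap W=\{u\}$ with $b_u=1$, and no other node of $K$ meets a free edge. By (14), $d_y(u)\ge1$ on all of $X$.

If equality held at a point of the relative interior, then $d_y(u)$ would be constant on $X$. The map of Lemma 2 would then have a coordinate that is identically zero. This is impossible, since that map is injective on a space of dimension $|W|$. So (15) holds.

**Step 4: moving excess from one component to the other.** Let $u$ and $u'$ be nodes as in Step 3, taken from two different components. Consider the $|W|-1$ equations

$$d_z(u)+d_z(u')=0,\qquad d_z(v)=0\quad(v\in W\setminus\{u,u'\}).$$

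Since $\dim X=|W|$, they have a solution $z\ne0$ parallel to $X$. Replacing $z$ by $-z$ if necessary, assume $\sum_ec_ez_e\le0$. Move from $\hat x$ in direction $z$ until a coordinate first becomes zero. This must happen, because $z\ne0$ and $z(J_i)=0$ for all $i$. Let $y\in X$ be the point reached. Then $\mathrm{cost}(y)\le\mathrm{cost}(\hat x)$.

All earlier points of the segment lie in the relative interior of $X$. By (15) and continuity, $d_y(u)\ge b_u$ and $d_y(u')\ge b_{u'}$, and the same inequalities hold at $\hat x$. The sum of these two degrees is unchanged, so the combined excess of $u$ and $u'$ is unchanged. The other nodes of $W$ keep their degrees. Hence $\mathrm{exc}(y)=\mathrm{exc}(\hat x)<1$.

Finally, $b_u,b_{u'}\le1$ implies $a_u,a_{u'}\le2/q$. Applying (3) at $u$ and $u'$ gives

$$\Phi_\sigma(y)\le\Phi_\sigma(\hat x)+\frac{a_u+a_{u'}}4\le\Phi_\sigma(x)+\frac1q.$$

Thus $y$ satisfies (12), and deleting an edge on which $y$ vanishes is a good candidate. □

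### 3.6 Analysis: Running time

We implement $\mathtt{Kruskal}$ with a heap of edges and a union-find structure. The price of a node changes only when its degree reaches a power of two. Each key therefore changes $O(\log n)$ times, and one call takes $O((|H|+n)\log^2n)$ operations. By Lemma 4 and the bound $N=O(n^3\log^3n)$, one call to $\mathtt{Test}$ takes

$$O\big(n^3(|H|+n)\log^6n\big)$$

operations. Sorting $\mathcal S$ takes $O(m^2\log n)$ operations, which is dominated by the bounds below.

There are fewer than $4n$ sparse rounds, and each has fewer than $8n$ candidates. These rounds take $O(n^6\log^6n)$ operations in total.

Each dense round shrinks $H$ by a factor of $1-\frac1{8n}$ or better. The sizes of $H$ in the dense rounds therefore sum to at most $8nm$. By Claims 1 and 2, more than half of the $4n$ candidates in such a round pass their test.

The deterministic algorithm thus makes at most $2n$ tests per dense round, for a total of $O(mn^5\log^6n)$ operations. Since $m\ge n-1$, this bound also covers the sparse rounds. With a random order, the expected number of tests per dense round is at most two. The dense rounds then take $O(mn^4\log^6n)$ expected operations, and the expected total is $O(n^6\log^6n)$.

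It remains to bound the size of the numbers. The counters, multipliers, prices, penalties, allowances and weights $\alpha$ are rationals with $O(\log n)$ bits. Indeed, within each iteration they are polynomially bounded and have a common denominator of polynomial magnitude. Every other number is a linear combination of the edge costs and the constant one, with coefficients of $O(\log n)$ bits. Hence the algorithm is strongly polynomial, and the proof of Theorem 3 is complete. □
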